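\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\STAT}{\mathrm{STAT}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Learning Quadratic Transformations of Gaussians\\ Is Cryptographically Hard}
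\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest nonlinear generative model applies a quadratic map to a hidden Gaussian seed. Chen, Li, Li and Zhang gave a polynomial-time algorithm that learns such a model when the map is randomly perturbed and the output dimension is large. They suggested that some assumption beyond the worst case is necessary, but left open whether learning the output distribution is in fact hard.

We prove that it is. If local pseudorandom generators exist, or if there are pseudorandom functions in $\NC^1$, then for every $\eta>0$ no polynomial-time algorithm learns quadratic transformations of Gaussians in $\R^d$ to Wasserstein error $d^{1/2-\eta}$. The learner may output an arbitrary sampling circuit. The hard distributions are isotropic, so error $\sqrt d$ is trivial, and each of their coordinates has at most six monomials. The same holds for every fixed degree above two, and subexponential security gives a running time lower bound of $2^{d^{\Omega(1)}}$. For statistical query algorithms we prove a $2^{d^{\Omega(1)}}$ bound unconditionally, with two monomials per coordinate. The proof builds a cryptographic function into the generator, even though low-degree polynomials cannot turn Gaussians into bits.
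\end{abstract}

\tableofcontents

\section{Introduction}

Given samples of $Q(z)$, where $Q:\R^r\to\R^d$ is an unknown low-degree polynomial map and $z$ is a Gaussian vector that we never see, can we efficiently learn to produce more of them? If $Q$ is linear, it is enough to estimate a covariance matrix. Degree two is the first case with any difficulty. It is also the case of a generator network with one hidden layer and quadratic activations.

Chen, Li, Li and Zhang \cite{CLLZ23} asked when polynomial transformations can be learned efficiently. They gave polynomial-time algorithms for \emph{smoothed} quadratic maps with $r=\widetilde O(\sqrt d)$, and for smoothed maps of constant rank and constant odd degree with $r$ a small power of $d$. As evidence that the worst case is intractable they offered two facts. Recovering the \emph{parameters} of $Q$ can take exponentially many samples, and there are cryptographic obstructions for \emph{ReLU} generators \cite{CLLM22}. Neither fact says that the distribution of a polynomial transformation is hard to learn.

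\paragraph{What should the learner output?}
We ask for as little as possible. The learner may return any circuit that samples a distribution $\nu$ on $\R^d$. Its error against the target $\mu$ is the Wasserstein distance
\[
  W_1(\mu,\nu)=\inf \E\norm{y-y'},
\]
where the infimum is over couplings of $y\sim\mu$ and $y'\sim\nu$. Unidentifiable parameters are no obstacle to this task. Indeed, for the maps in this paper it can be solved with polynomially many samples (Lemma~\ref{lem:samples}). What remains is a question about computation:
\begin{center}
\emph{Can every quadratic transformation of a Gaussian be learned\\ in Wasserstein distance in polynomial time?}
\end{center}

There are reasons to hope so. The cumulants of these distributions are traces of matrix products, and their characteristic functions are given by determinants. Moreover, the usual way to hide cryptography in a generator begins by rounding the seed to bits, and low-degree polynomials of Gaussians are too anticoncentrated to do that \cite{CW01}. We show that the answer is nevertheless no, under the assumption that Chen, Li, Li and Meka \cite{CLLM22} used for ReLU networks.

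\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:main-informal}
Suppose that local pseudorandom generators exist, and fix $\eta>0$. No polynomial-time algorithm learns quadratic transformations of Gaussians in $\R^d$ to Wasserstein error $d^{1/2-\eta}$. This holds even when the distribution has mean zero and identity covariance and each output coordinate has at most six monomials. It also holds for homogeneous maps of any fixed degree greater than two.
\end{theorem}

A few comments on the statement are in order.

First, the degree and the exponent of the error are both optimal. Linear maps can be learned, and a point mass at the origin is within $\sqrt d$ of every isotropic distribution.

Second, the theorem applies to all efficient algorithms and all efficiently samplable hypotheses. It does not depend on exponentially large coefficients or on exponentially fine precision.

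Third, a variant holds when $d$ is an arbitrarily large power of $r$ and every coordinate has constant rank (Remark~\ref{rem:stretch}). Thus neither algorithm of \cite{CLLZ23} can be extended to all worst-case inputs.

Finally, the assumption can be replaced by pseudorandom functions in $\NC^1$. These follow from the hardness of factoring or of decisional Diffie--Hellman \cite{NR04}, and from LWE, LPN or computational Diffie--Hellman \cite{DJK26}. If the functions are subexponentially secure, then learning takes time $2^{d^{\Omega(1)}}$.

\paragraph{An Unconditional Lower Bound.}
For statistical query (SQ) algorithms, which see the distribution only through approximate expectations, the same construction needs no assumption.

\begin{theorem}[Informal, see Theorem~\ref{thm:sq}]\label{thm:sq-informal}
An SQ algorithm that learns isotropic quadratic transformations to Wasserstein error $d^{1/2-\eta}$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $2^{-d^{\Omega(1)}}$, even when each coordinate has at most two monomials.
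\end{theorem}

\paragraph{Bits That Are Never Computed.}
Our starting point is the idea of \cite{CLLM22}: compile a local pseudorandom generator into a very simple map of a Gaussian seed, and convert any efficient procedure that handles this map into a Boolean distinguisher. Their compiler extracts bits from the seed with a steep ramp function. We cannot do this, so our generator never computes its bits at all.

A bit is instead the outcome of comparing $|p|$ with $|q|$ for two seed coordinates $p,q$. The generator outputs the quadratic forms $p\rho_{t-1}-q\rho_t$ for a long list of further coordinates $\rho_0,\dots,\rho_L$. If $|p|>|q|$, these determine $\rho_0$ almost exactly. If $|p|<|q|$, they leave $\rho_0$ uncertain. Using $\rho_0$ as a mask, we can therefore let the bit decide which other outputs are legible.

Behind these masks we place the matrices of a branching program for a function $F$, each multiplied on both sides by hidden Gaussian matrices. Orthogonal invariance then hides everything about the legible matrices except their product. Each illegible matrix leaks a little, so we spread it over a long path, which makes the leakage exponentially small. In the end a sample carries a pair $(a,F(a))$ with $a$ uniform, and essentially nothing else about $F$. A learner that produces an approximate fresh sample has predicted $F$ at a new point.

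\subsection{Related Work}

\paragraph{Learning Pushforwards}
The closest earlier papers are \cite{CLLZ23} and \cite{CLLM22}. The latter shows that constant-depth ReLU generators can fool all efficient discriminators while staying far from the target. It does not treat polynomial maps or general learning algorithms. Chen, Li and Li \cite{CLL22} proved an SQ lower bound of $d^{\Omega(\log d/\log\log d)}$ for ReLU generators with one hidden layer and $O(\log d/\log\log d)$ units per output. They also observed that supervised lower bounds \cite{DV21,CGKM22} carry over to ReLU generators with at least two hidden layers. All of these constructions rely on piecewise linear functions with steep pieces. We know of no published computational lower bound for learning the distribution of a constant-degree polynomial transformation of a Gaussian.

\paragraph{Cryptographic Tools}
Several ingredients are borrowed. Kearns et al.\ \cite{KMR94} showed that the distribution of $(a,F(a))$ is hard to learn to sample when $F$ is pseudorandom. Hiding the steps of Barrington's programs \cite{Bar89} by random group elements is due to Kilian \cite{Kil88}, and our generator is a real-valued relative of the resulting randomized encodings \cite{FKN94,IK00,AIK06}. The orthogonal symmetry through which we implement Kilian's idea appears in \cite{CLLZ23} as the gauge symmetry of the model. Our chain of masks resembles partial garbling \cite{IW14}, and its kernel is the edge mode of the Su--Schrieffer--Heeger chain \cite{SSH79}. That splitting a secret into many shares suppresses noisy leakage is a basic principle of side-channel security \cite{CJRR99,DDF14}. We obtain shallow functions from local generators by the tree construction of \cite{GGM86}, and, as in \cite{DV21}, we choose the stretch after the learner's running time. What is new is the realization of all this by a single quadratic map of a Gaussian, with exponentially small leakage and a decoder that tolerates inverse-polynomial error.

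\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the learning problem and the assumptions. Section~\ref{sec:main} builds the generator and proves Theorem~\ref{thm:main-informal}. Section~\ref{sec:sq} proves Theorem~\ref{thm:sq-informal}, and Section~\ref{sec:conclude} lists some remaining questions. Three routine arguments are in Appendix~\ref{app}.

\section{Technical Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We write $\gamma$ for the standard Gaussian measure, in a dimension that is clear from context, and $Q(\gamma)$ for the law of $Q(z)$ when $z\sim\gamma$. The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We use $\norm{\cdot}_F$ for the Frobenius norm, $\norm{\cdot}_1$ for the $L^1$ norm of a function, and $\tv$ for total variation distance. Logarithms are in base two. The degree $\omega\ge2$ and the exponent $\eta\in(0,1/2)$ are constants.

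\subsection{Probabilistic Tools}

\begin{fact}\label{fact:shift}
The densities of $\calN(x,\xi^2I)$ and $\calN(x',\xi^2I)$ are at $L^1$ distance at most $\norm{x-x'}/\xi$.
\end{fact}

\begin{proof}
The distance equals $2\Pr[|g|\le\norm{x-x'}/(2\xi)]$ for $g\sim\calN(0,1)$, and the density of $g$ is less than $1/2$.
\end{proof}

\begin{fact}\label{fact:blocks}
Let $\mu,\nu$ be distributions on $(\R^{d_0})^K$ with block marginals $\mu_i,\nu_i$. Then
$\sum_{i=1}^K W_1(\mu_i,\nu_i)\le\sqrt K\,W_1(\mu,\nu)$.
\end{fact}

\begin{proof}
Under any coupling, $\sum_i\norm{y_i-y'_i}\le\sqrt K\norm{y-y'}$ by Cauchy--Schwarz.
\end{proof}

\subsection{Polynomial Transformations and Learners}

\begin{definition}[Sparse isotropic maps]\label{def:class}
$\calP_{\omega,S}(d)$ is the set of polynomial maps $Q:\R^r\to\R^d$ with two properties. Each coordinate is a linear combination of at most $S$ multilinear monomials of degree exactly $\omega$, with squared coefficients summing to $1$. No monomial occurs in two different coordinates. We write $\calP_{\omega,S}=\bigcup_d\calP_{\omega,S}(d)$.
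\end{definition}

Distinct multilinear monomials are orthonormal under $\gamma$, so $Q(\gamma)$ has mean zero and identity covariance. After discarding unused variables, $r\le\omega Sd$.

\begin{definition}[Learners]\label{def:learner}
Let $T(d)\ge d$ be nondecreasing and time-constructible. A \emph{learner with error $\epsilon(d)$ and time $T(d)$} for a class of maps is a randomized algorithm with the following behavior. It receives $d$ and may read the binary expansions of independent samples from $Q(\gamma)$, up to $T(d)$ places after the point. Within $T(d)$ steps it outputs a Boolean circuit that maps uniform bits to a vector of dyadic rationals, with some law $\nu$ on $\R^d$. For all large $d$ and all $Q$ in the class with output dimension $d$, we require $W_1(\nu,Q(\gamma))\le\epsilon(d)$ with probability at least $2/3$.
\end{definition}

When we run a learner on other data, we stop it after $T(d)$ steps and read a malformed output as the constant circuit $0$. The next lemma, proved in Appendix~\ref{app:samples}, shows that the number of samples is not the difficulty.

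\begin{lemma}\label{lem:samples}
Fix $\omega$ and $S$, and let $\epsilon\in(0,1)$. From $\poly(d/\epsilon)$ samples of $Q(\gamma)$ with $Q\in\calP_{\omega,S}(d)$, a computationally unbounded procedure finds $Q'\in\calP_{\omega,S}(d)$ such that $W_1(Q'(\gamma),Q(\gamma))\le\epsilon$ with probability at least $2/3$.
\end{lemma}

\subsection{Branching Programs}

We work with a finite group $\Gamma$ of $w\times w$ orthogonal matrices and an element $\sigma\in\Gamma$ with $\tr\sigma\le0$. There are two cases:
\begin{itemize}
\item $\Gamma=S_5$, acting by permutation matrices, with $w=5$ and $\sigma$ a $5$-cycle;
\item $\Gamma=\{\pm1\}$, with $w=1$ and $\sigma=-1$.
\end{itemize}

\begin{definition}[Programs]
Let $\ell\ge2$ be a multiple of $n$, and for $i\in[\ell]$ let $j(i)\in[n]$ be congruent to $i$ modulo $n$. A \emph{$\Gamma$-program} of length $\ell$ is a list of elements $C_{i,b}\in\Gamma$ for $i\in[\ell]$ and $b\in\bits$. It \emph{computes} $F:\bits^n\to\bits$ if
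\[
  C_{1,a_{j(1)}}C_{2,a_{j(2)}}\cdots C_{\ell,a_{j(\ell)}}=\sigma^{F(a)}\qquad\text{for all }a\in\bits^n.
\]
\end{definition}

The \emph{depth} of a Boolean function is the least depth of a circuit for it with NOT gates and with AND and OR gates of fan-in two.

\begin{theorem}[Barrington \cite{Bar89}]\label{thm:barrington}
For $n\ge2$, every $F:\bits^n\to\bits$ of depth at most $\Delta$ is computed by an $S_5$-program of length $n4^\Delta$.
\end{theorem}

The usual statement has at most $4^\Delta$ steps, which read the input in an arbitrary order. Inserting identity steps gives the fixed order used here.

\subsection{Local Pseudorandom Generators}

A Boolean map is \emph{$k$-local} if each output bit depends on at most $k$ input bits. Our main assumption is the one made in \cite{CLLM22}. The best known candidate for it is Goldreich's \cite{Gol00}, and it is one of the assumptions behind the obfuscation scheme of \cite{JLS21}.

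\begin{assumption}\label{ass:prg}
For some constants $c>1$ and $k$, there are $k$-local maps from $m$ bits to at least $m^c$ bits whose output on a uniform input cannot be distinguished from uniform, with non-negligible advantage, by circuits of polynomial size.
\end{assumption}

We use it through the following consequence, proved in Appendix~\ref{app:ggm}. The point is that the ratio of depth to input length, $A(\log\kappa)/\kappa$, can be made arbitrarily small.

\begin{lemma}\label{lem:ggm}
There is an absolute constant $A$ such that, under Assumption~\ref{ass:prg}, the following holds for every constant integer $\kappa\ge2$. For each large power of two $m$ and for $n=\kappa\log m$, there are functions $F_s:\bits^n\to\bits$, indexed by $s\in\bits^m$, of depth at most $A\log\kappa\cdot\log m$. For uniform $s$, circuits of size $\poly(m)$ have negligible advantage in distinguishing the truth table of $F_s$ from a uniform string.
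\end{lemma}

Our alternative assumption is the following.

\begin{assumption}\label{ass:prf}
There are distributions over functions $F:\bits^n\to\bits$ of depth $O(\log n)$ that oracle circuits of polynomial size distinguish from uniformly random functions with only negligible advantage. The assumption holds \emph{subexponentially} if this is true for oracle circuits of size $2^{n^\epsilon}$, for some $\epsilon\in(0,1)$.
\end{assumption}

\section{Quadratic Generators Are Hard to Learn}\label{sec:main}

This section proves our main result. Section~\ref{sec:construct} turns a branching program into a polynomial map. Section~\ref{sec:simulate} shows that samples of this map can be simulated from input--output pairs of the program, and Section~\ref{sec:decode} recovers such a pair from any point close to a sample. Section~\ref{sec:reduce} combines the two directions.

\begin{theorem}\label{thm:main}
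Fix an integer $\omega\ge2$ and $\eta\in(0,1/2)$.
\begin{enumerate}
\item Under either Assumption~\ref{ass:prg} or Assumption~\ref{ass:prf}, the class $\calP_{\omega,6}$ has no learner with error $d^{1/2-\eta}$ and time $\poly(d)$.
\item If Assumption~\ref{ass:prf} holds subexponentially, then for some $\beta>0$ the class $\calP_{\omega,6}$ has no learner with error $d^{1/2-\eta}$ and time $O(2^{d^\beta})$.
\end{enumerate}
\end{theorem}

\subsection{From Branching Programs to Quadratic Maps}\label{sec:construct}

We begin with the chain of masks, which takes the place of rounding.

\begin{lemma}\label{lem:mask}
Let $p,q$ be nonzero reals, let $\rho_0,\dots,\rho_L$ be independent standard Gaussians, and put $R_t=p\rho_{t-1}-q\rho_t$ for $t\in[L]$.
\begin{enumerate}
\item With $\theta=q/p$, we have $\sum_{t=1}^L\theta^{t-1}R_t=p\rho_0-p\theta^L\rho_L$.
\item If $|p|\le|q|$, then conditionally on $R_1,\dots,R_L$ the variable $\rho_0$ is Gaussian. Its conditional variance depends only on $p,q,L$ and is at least $1/(L+1)$.
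\end{enumerate}
\end{lemma}

\begin{proof}
The first sum telescopes, since $\theta^{t-1}R_t=p\theta^{t-1}\rho_{t-1}-p\theta^t\rho_t$. For the second part, the kernel of the linear map $\rho\mapsto R$ is spanned by the vector $((p/q)^t)_{t=0}^L$. Conditioning on $R$ fixes the projection of $\rho$ orthogonal to this line and leaves a standard Gaussian along it. The conditional variance of $\rho_0$ is therefore $1/\sum_{t=0}^L(p/q)^{2t}\ge1/(L+1)$.
\end{proof}

Fix $\Gamma$, $n$, a program length $\ell$ and an even integer $\lambda\ge2$. Set
\[
  h=\ell\lambda,\qquad L=h^3,\qquad N=h^4,\qquad \delta=h^{-24}.
\]
From now on $h$ is assumed to be sufficiently large. Asymptotic notation refers to $h\to\infty$ and is uniform over programs.

\paragraph{The graph.}
Take vertices $v_0,\dots,v_{\ell-1}$ and put $v_\ell=v_0$. For every $i\in[\ell]$ and $b\in\bits$, join $v_{i-1}$ to $v_i$ by a directed path $P_{i,b}$ with $\lambda$ edges and new interior vertices. The resulting graph is simple, with $2h$ edges and at most $2h$ vertices. A \emph{labeling} $C$ assigns an element $C_e\in\Gamma$ to each edge $e$. We regard a program as the labeling that puts $C_{i,b}$ on the first edge of $P_{i,b}$ and the identity on all other edges.

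\paragraph{The seed.}
The seed $z$ consists of the following independent standard Gaussians:
\begin{itemize}
\item two variables $u_{j,0},u_{j,1}$ for each $j\in[n]$;
\item the entries of a matrix $Z_v\in\R^{w\times N}$ for each vertex $v$;
\item for each edge $e$, a variable $g_e$ and variables $\rho_{e,\alpha,t}$ for $\alpha\in[N]^2$ and $0\le t\le L$;
\item $\omega-2$ further variables, whose product we call $\zeta$. In the quadratic case $\zeta=1$.
\end{itemize}
For an edge $e=(v,v')$ of $P_{i,b}$, write
\[
  p_e=u_{j(i),b},\qquad q_e=u_{j(i),1-b},\qquad X_e=\frac1N Z_v^\top C_eZ_{v'}\in\R^{N\times N}.
\]

\paragraph{The map.}
Let $\widetilde Q_C$ be the quadratic map with the following coordinates, where $j$ ranges over $[n]$, $e$ over the edges, $\alpha$ over $[N]^2$ and $t$ over $[L]$:
\begin{align}
 &u_{j,0}u_{j,1},\qquad g_ep_e,\qquad g_eq_e,\label{eq:out1}\\
 &R_{e,\alpha,t}=p_e\rho_{e,\alpha,t-1}-q_e\rho_{e,\alpha,t},\label{eq:out2}\\
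 &Y_{e,\alpha}=h^{-2}X_e[\alpha]+g_e\rho_{e,\alpha,0}.\label{eq:out3}
\end{align}
The standard deviations of these three kinds of coordinates are $1$, $\sqrt2$ and $(1+wh^{-4}N^{-2})^{1/2}$. They lie in $[1,\sqrt2]$ and do not depend on $C$. Define $Q_C$ by dividing each coordinate of $\widetilde Q_C$ by its standard deviation and multiplying it by $\zeta$.

Each $C_e$ has exactly $w$ nonzero entries, so every coordinate has at most $w+1$ monomials. All monomials are multilinear, and none is repeated because the graph is simple. Hence
\begin{equation}\label{eq:d0}
  Q_C\in\calP_{\omega,w+1}(d_0),\qquad d_0=n+2h\bigl(2+N^2(L+1)\bigr)\in[h^{12},h^{13}].
\end{equation}

The \emph{selected input} $a=a(z)\in\bits^n$ is defined by $|u_{j,a_j}|>|u_{j,1-a_j}|$. It is well defined almost surely and is uniformly distributed. We call $P_{i,b}$ \emph{open} if $b=a_{j(i)}$, and \emph{closed} otherwise. Thus $|q_e|<|p_e|$ on open paths and $|p_e|<|q_e|$ on closed ones. The open paths form a directed cycle with $h$ edges. If $C$ is a program computing $F$, the product of the labels around this cycle, starting from $v_0$, is $\sigma^{F(a)}$.

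\subsection{From Input--Output Pairs to Samples}\label{sec:simulate}

Write $\mu^a_C$ for the law of $\widetilde Q_C(z)$ conditioned on $a(z)=a$. We show that, up to an exponentially small error, it depends on $C$ only through the product around the open cycle.

\begin{lemma}\label{lem:gauge}
Choose $O_v\in\Gamma$ for every vertex $v$, and define $C'_e=O_v^{-1}C_eO_{v'}$ for every edge $e=(v,v')$. Then $\mu^a_{C'}=\mu^a_C$ for every $a$.
\end{lemma}

\begin{proof}
The substitution $Z_v\mapsto O_vZ_v$ preserves the law of the seed, does not change $a(z)$, and turns $\widetilde Q_C$ into $\widetilde Q_{C'}$.
\end{proof}

A single mask hides its entry only up to an inverse-polynomial error, and a learner with enough samples could exploit that. The next lemma shows that along a path these errors multiply.

\begin{lemma}\label{lem:closed}
If $C$ and $C'$ differ only on one path $P$, and $P$ is closed for the input $a$, then $\tv(\mu_C^a,\mu_{C'}^a)\le2^{-\lambda}$.
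\end{lemma}

\begin{proof}
Let $x_0,\dots,x_\lambda$ be the vertices of $P$, which are distinct, and let $e_1,\dots,e_\lambda$ be its edges. Draw $O_1,\dots,O_{\lambda-1}$ uniformly from $\Gamma$, independently of each other and of the seed. Put $O_0=O_\lambda=I$ and $H_i=O_{i-1}^{-1}C_{e_i}O_i$. By Lemma~\ref{lem:gauge}, relabeling $P$ by the random tuple $H$ does not change $\mu_C^a$. The tuple $H$ is uniform among all tuples in $\Gamma^\lambda$ with product $C_{e_1}\cdots C_{e_\lambda}$. In particular, any $\lambda-1$ of its entries are independent and uniform. Relabel $C'$ in the same way.

Let $\Omega$ consist of all seed variables other than the $\rho_{e,\alpha,t}$ with $e\in P$, together with the values $R_{e,\alpha,t}$ for $e\in P$. Then $\Omega$ is independent of $H$, and its law does not depend on the labeling. Every output other than the matrices $Y_{e_i}=(Y_{e_i,\alpha})_\alpha$ is a function of $\Omega$, and it is the same function for $C$ and $C'$. It therefore suffices to compare the two conditional laws of $(Y_{e_1},\dots,Y_{e_\lambda})$ given $\Omega$.

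Condition on $\Omega$ and $H$. By Lemma~\ref{lem:mask}, the matrices $Y_{e_i}$ are independent, and
\[
  Y_{e_i}\sim\calN\Bigl(\bar Y_i+\frac{1}{h^2N}Z_{x_{i-1}}^\top H_iZ_{x_i},\ \xi_i^2I\Bigr),\qquad
  \xi_i\ge\frac{|g_{e_i}|}{\sqrt{L+1}},
\]
where $\bar Y_i$ and $\xi_i$ are functions of $\Omega$. Write this density as $\phi_i+\psi_i^{H_i}$, where $\phi_i$ is the density of $\calN(\bar Y_i,\xi_i^2I)$. Put $B_v=\norm{Z_v}_F/\sqrt N$. Since $h^{-2}\sqrt{L+1}\le2h^{-1/2}$, Fact~\ref{fact:shift} gives
\[
  \norm{\psi_i^{H_i}}_1\le\epsilon_i:=\frac{2B_{x_{i-1}}B_{x_i}}{\sqrt h\,|g_{e_i}|}
  \qquad\text{for every value of }H_i.
\]

Averaging over $H$, the density of $(Y_{e_1},\dots,Y_{e_\lambda})$ given $\Omega$ is
\[
  \sum_{U\subseteq[\lambda]}\ \prod_{i\notin U}\phi_i\cdot\E_H\Bigl[\prod_{i\in U}\psi_i^{H_i}\Bigr].
\]
Every term with $U\ne[\lambda]$ is the same for $C$ and $C'$. The remaining term has $L^1$ norm at most $\prod_i\epsilon_i$ in both cases. So the conditional total variation distance is at most $\min(1,\prod_i\epsilon_i)\le\prod_i\epsilon_i^{1/2}$.

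It remains to average over $\Omega$. The variables $B_v$ and $g_e$ are independent of one another and of $a$. We have $\E|g_e|^{-1/2}\le2$ and $\E B_v^2=w\le5$. Each of the $\lambda-1$ interior vertices contributes a factor $\E B_v\le5^{1/2}$, and each of the two endpoints contributes $\E B_v^{1/2}\le5^{1/4}$. Hence
\[
  \E\prod_{i=1}^\lambda\epsilon_i^{1/2}\le\bigl(2h^{-1/2}\bigr)^{\lambda/2}\,2^\lambda\,5^{\lambda/2}
  =\bigl(40h^{-1/2}\bigr)^{\lambda/2}\le2^{-\lambda}.\qedhere
\]
\end{proof}

For $b\in\bits$, let $E^b$ be the program for the constant function $b$ in which both matrices of step $\ell$ equal $\sigma^b$ and all other matrices are the identity. Let $\calD_{a,b}$ be the law of $Q_{E^b}(z)$ conditioned on $a(z)=a$. To sample from it, draw a seed, swap $u_{j,0}$ and $u_{j,1}$ wherever this is needed to select $a$, and evaluate $Q_{E^b}$. This uses nothing but $a$, $b$ and the size parameters.

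\begin{lemma}[Simulation]\label{lem:simulate}
Let $C$ be a program computing $F$. For every $a$, the law of $Q_C(z)$ conditioned on $a(z)=a$ is within total variation distance $\ell2^{-\lambda}$ of $\calD_{a,F(a)}$.
\end{lemma}

\begin{proof}
Let $E=E^{F(a)}$. For a vertex $v$ on the open cycle, let $\Pi_v$ and $\Pi'_v$ be the products of the labels from $v_0$ to $v$ under $C$ and $E$ respectively, with $\Pi_{v_0}=\Pi'_{v_0}=I$. Apply Lemma~\ref{lem:gauge} with $O_v=\Pi_v^{-1}\Pi'_v$ on the cycle and $O_v=I$ elsewhere. An edge $e=(v,v')$ of the cycle with $v'\ne v_0$ receives the label $(\Pi'_v)^{-1}\Pi'_{v'}=E_e$. The last edge $e=(v,v_0)$ receives $(\Pi'_v)^{-1}\Pi_vC_e=(\Pi'_v)^{-1}\sigma^{F(a)}=E_e$.

The new labeling thus differs from $E$ only on the $\ell$ closed paths. Changing these one at a time, Lemma~\ref{lem:closed} gives $\tv(\mu_C^a,\mu_E^a)\le\ell2^{-\lambda}$. Rescaling the coordinates and multiplying by the independent variable $\zeta$ cannot increase this distance.
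\end{proof}

\subsection{From Approximate Samples to Input--Output Pairs}\label{sec:decode}

We next define a decoder $\Dec:\R^{d_0}\to\bits^n\times\bits$ that does not depend on the program. It first multiplies each coordinate of its input by the corresponding standard deviation, rounded to a rational with relative error at most $2^{-h}$. It treats the results as estimates of the quantities in \eqref{eq:out1}--\eqref{eq:out3}, and we mark these estimates with hats. Note that $p_eq_e$ is one of those quantities. The decoder then takes three steps.
\begin{enumerate}
\item For $j\in[n]$, let $e$ be the first edge of $P_{j,0}$. Set $\hat a_j=0$ if $|\widehat{g_ep_e}|>|\widehat{g_eq_e}|$, and $\hat a_j=1$ otherwise.
\item For each edge $e$ of the cycle that is open for $\hat a$, compute
\[
  \hat\theta_e=\frac{\widehat{g_eq_e}}{\widehat{g_ep_e}},\qquad
  \hat X_e[\alpha]=h^2\Bigl(\hat Y_{e,\alpha}-\frac{\widehat{g_eq_e}}{\widehat{p_eq_e}}\sum_{t=1}^L\hat\theta_e^{\,t-1}\hat R_{e,\alpha,t}\Bigr).
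\]
\item Let $\hat M$ be the ordered product of the $\hat X_e$ around this cycle, starting from $v_0$. Output $(\hat a,0)$ if $\tr\hat M>\frac{\sqrt w}{2}\norm{\hat M}_F$, and $(\hat a,1)$ otherwise.
\end{enumerate}
If a denominator vanishes, the output is $(0^n,0)$. On rational inputs $\Dec$ runs in polynomial time. Multiplying the input by a scalar $c\ne0$ leaves $\hat a$ unchanged and multiplies $\hat M$ by $c^h$, which is positive because $h$ is even. Therefore $\Dec(cy)=\Dec(y)$.

\begin{lemma}[Decoding]\label{lem:decode}
Let $C$ be a program computing $F$. With probability $1-o(1)$ over the seed $z$, every $y$ with $\norm{y-Q_C(z)}\le\delta$ satisfies $\Dec(y)=\bigl(a(z),F(a(z))\bigr)$.
\end{lemma}

\begin{proof}
Put $V_v=Z_vZ_v^\top/N$, and consider the following events.
\begin{itemize}
\item[(i)] $\norm{V_v-I}\le1/(100h)$ for every vertex $v$.
\item[(ii)] All $|u_{j,b}|$ and $|g_e|$ lie in $[h^{-2},h]$, all $|\rho_{e,\alpha,t}|$ are at most $h$, and $|\zeta|\ge1/h$.
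\item[(iii)] $|u_{j,1-a_j}|\le(1-h^{-2})|u_{j,a_j}|$ for every $j$.
\end{itemize}
Since $\E\norm{V_v-I}_F^2=w(w+1)/N\le30h^{-4}$, Markov's inequality and a union bound show that (i) fails with probability $O(1/h)$. There are at most $4h$ variables $u_{j,b}$ and $g_e$, and $\poly(h)$ variables $\rho_{e,\alpha,t}$, so (ii) fails with probability $o(1)$. Each ratio $u_{j,0}/u_{j,1}$ is Cauchy, so (iii) fails with probability $O(nh^{-2})=O(1/h)$.

Assume that all three events hold. By scale invariance we may run the decoder on $y/\zeta$. Every quantity in \eqref{eq:out1}--\eqref{eq:out3} has magnitude at most $2h^2$, so each is then estimated to within $\epsilon_0=2h^{-23}$.

\emph{Step 1.} The numbers $|g_ep_e|$, $|g_eq_e|$ and $|p_eq_e|$ are at least $h^{-4}$. By (iii), the first two differ by at least $h^{-6}>2\epsilon_0$. Hence $\hat a=a$.

\emph{Step 2.} Fix an open edge and an index $\alpha$, and drop them from the notation. We have $|\theta|\le1-h^{-2}$ for $\theta=q/p$, and $|\hat\theta-\theta|=O(\epsilon_0h^4)$. In particular $|\hat\theta|\le1$. The ratio $gq/pq=g/p$ has magnitude at most $h^3$ and is estimated to within $O(\epsilon_0h^7)$. By Lemma~\ref{lem:mask}, the sum $\Sigma=\sum_t\theta^{t-1}R_t$ has magnitude at most $2h^2$. It is estimated to within
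\[
  L\epsilon_0+L^2\,|\hat\theta-\theta|\cdot2h^2=O(\epsilon_0h^{12}).
\]
So $(g/p)\Sigma$ is estimated to within $O(\epsilon_0h^{15})$. Lemma~\ref{lem:mask} also gives
$|g\rho_0-(g/p)\Sigma|=|g\theta^L\rho_L|\le h^2e^{-h}$. Each entry of $\hat X_e-X_e$ is therefore $O(\epsilon_0h^{17})=O(h^{-6})$, and
\[
  \norm{\hat X_e-X_e}_F\le N\cdot O(h^{-6})=O(h^{-2}).
\]

\emph{Step 3.} Let $M$ be the product of the true matrices $X_e$ around the open cycle. By (i), $\norm{X_e}\le1+1/(100h)$, and $X_e$ has rank at most $w\le5$. Thus $X_e$ and $\hat X_e$ both have operator norm at most $1+1/h$ and Frobenius norm at most $3$. Write $\hat M-M$ as a telescoping sum of $h$ products, each containing one factor $\hat X_e-X_e$. In each product, bound that factor and one adjacent factor in Frobenius norm, and the remaining factors in operator norm. This shows that each product has trace norm $O(h^{-2})$. It follows that $\tr\hat M=\tr M+O(1/h)$ and $\norm{\hat M}_F=\norm M_F+O(1/h)$.

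Let the open cycle have vertices $x_0=v_0,x_1,\dots,x_{h-1}$ and edges $e_1,\dots,e_h$. Write $Z_{v_0}/\sqrt N=V_{v_0}^{1/2}U$, where $U$ has orthonormal rows. Then $M=U^\top M_0U$ for
\[
  M_0=V_{v_0}^{1/2}\,C_{e_1}V_{x_1}C_{e_2}V_{x_2}\cdots V_{x_{h-1}}C_{e_h}\,V_{v_0}^{1/2},
\]
so $M$ and $M_0$ have the same trace and the same Frobenius norm. By (i),
\[
  \norm{M_0-\sigma^{F(a)}}\le\Bigl(1+\frac1{100h}\Bigr)^{h+1}-1\le0.02.
\]
Consequently $\frac{\sqrt w}2\norm M_F\in[0.49w,0.51w]$. If $F(a)=0$ then $\tr M\ge0.98w$, and if $F(a)=1$ then $\tr M\le\tr\sigma+0.02w\le0.02w$. In both cases the decoder outputs $(a,F(a))$.
\end{proof}

\subsection{From Learners to Distinguishers}\label{sec:reduce}

The decoding radius $\delta$ is inverse polynomial. To reach error $d^{1/2-\eta}$ we take many copies of the map. Fix an integer $J\ge3/\eta$, and set $K=d_0^J$ and $d=Kd_0$. By \eqref{eq:d0},
\begin{equation}\label{eq:copies}
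  \frac{d^{1/2-\eta}}{\sqrt K}=d_0^{1/2}d^{-\eta}\le d_0^{-5/2}\le h^{-30}=\delta h^{-6}.
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that $\calP_{\omega,6}$ has a learner with error $d^{1/2-\eta}$ and time $T(d)$, and let $c_0=39(J+1)$. Then there is a randomized algorithm $\calA$, which receives $n$, $\Delta$ and oracle access to $F:\bits^n\to\bits$, with the following properties for $\bar d=(n2^\Delta)^{c_0}$.
\begin{enumerate}
\item $\calA$ runs in time $\poly(T(\bar d))$.
\item $\calA$ accepts a uniformly random $F$ with probability at most $1/2$.
\item If $n$ is large and $\bar d\cdot T(\bar d)\le2^{n/2}$, then $\calA$ accepts every $F$ of depth at most $\Delta$ with probability at least $0.6$.
\end{enumerate}
\end{lemma}

\begin{proof}
Use the construction with $\Gamma=S_5$, $\ell=n4^\Delta$ and $\lambda=2n$. For $n\ge2$ we have $h\le(n2^\Delta)^3$, and so $d\le h^{13(J+1)}\le\bar d$. The algorithm is as follows.
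\begin{enumerate}
\item[(a)] Prepare $T(d)$ vectors in $(\R^{d_0})^K$. For each block of each vector, independently draw a uniform $a\in\bits^n$, query $F(a)$, and sample the block from $\calD_{a,F(a)}$. Let $\Lambda$ be the set of queried points.
\item[(b)] Run the learner on these vectors, obtaining a circuit that samples some law $\nu$.
\item[(c)] Draw one vector from $\nu$, let $y$ be a uniformly chosen block of it, and compute $(\hat a,\hat b)=\Dec(y)$. Accept if $\hat a\notin\Lambda$ and $F(\hat a)=\hat b$.
\end{enumerate}
Step (a) can be carried out with rational arithmetic in time $\poly(T(d))$, so that all digits visible to the learner are correct except with probability $2^{-n}$ (Appendix~\ref{app:precision}). This gives the first property. If $F$ is uniformly random and $\hat a\notin\Lambda$, then $F(\hat a)$ is a fair coin independent of everything computed so far. This gives the second.

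For the third property, let $C$ be a program of length $\ell$ for $F$, given by Theorem~\ref{thm:barrington}. Let $Q\in\calP_{\omega,6}(d)$ consist of $K$ copies of $Q_C$ on disjoint seeds. Step (a) produces $KT(d)\le2^{n/2}$ blocks, and $\ell\le d\le2^{n/2}$. By Lemma~\ref{lem:simulate}, the joint law of the queried points and the blocks is within total variation distance $2^{n/2}\ell2^{-2n}\le2^{-n}$ of the joint law of the selected inputs and the blocks of $T(d)$ true samples from $Q(\gamma)$. Hence, with probability at least $2/3-o(1)$, the learner returns $\nu$ with $W_1(\nu,Q(\gamma))\le d^{1/2-\eta}$.

Fix such an outcome of steps (a) and (b). By convexity of $W_1$, Fact~\ref{fact:blocks} and \eqref{eq:copies}, the law of $y$ is within Wasserstein distance $\delta h^{-6}$ of $Q_C(\gamma)$. We can therefore couple $y$ with a seed $z\sim\gamma$ so that $\norm{y-Q_C(z)}\le\delta$ with probability $1-O(h^{-6})$. By Lemma~\ref{lem:decode}, $\Dec(y)=(a(z),F(a(z)))$ with probability $1-o(1)$. Since $a(z)$ is uniform, it lies in $\Lambda$ with probability at most $2^{-n/2}$. Altogether $\calA$ accepts with probability at least $2/3-o(1)\ge0.6$.
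\end{proof}

The main theorem now follows by choosing $F$ to be pseudorandom.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that there is a learner with time $T(d)=d^c$, and first make Assumption~\ref{ass:prg}. Choose a constant $\kappa$ so large that
\[
  c_0(c+1)(A\log\kappa+1)\le\kappa/2.
\]
Take the functions $F_s$ of Lemma~\ref{lem:ggm}, with $n=\kappa\log m$ and $\Delta=\lceil A\log\kappa\cdot\log m\rceil$. For large $m$ we have $n2^\Delta\le m^{A\log\kappa+1}$, and hence $\bar d\cdot T(\bar d)\le m^{\kappa/2}=2^{n/2}$. By Lemma~\ref{lem:reduce}, $\calA$ runs in time $\poly(m)$ and distinguishes the truth table of $F_s$ from a uniform string with advantage at least $0.1$. Fixing its coins gives a circuit of size $\poly(m)$ with the same advantage, which contradicts Lemma~\ref{lem:ggm}.

Under Assumption~\ref{ass:prf} we can take $\Delta=O(\log n)$, so that $\bar d\le n^{c_1}$ for a constant $c_1$. Then $\bar d\cdot T(\bar d)\le2^{n/2}$ for large $n$, and $\calA$ is a polynomial-time distinguisher with advantage at least $0.1$. This is again a contradiction.

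Finally, suppose that Assumption~\ref{ass:prf} holds against size $2^{n^\epsilon}$, and put $\beta=\epsilon/(2c_1)$. A learner with time $T(d)=O(2^{d^\beta})$ has $T(\bar d)=O(2^{n^{\epsilon/2}})$. So Lemma~\ref{lem:reduce} still applies, and it gives a distinguisher of size $2^{O(n^{\epsilon/2})}\le2^{n^\epsilon}$ for large $n$.
\end{proof}

\begin{remark}[Short seeds and constant rank]\label{rem:stretch}
Fact~\ref{fact:blocks} does not require the blocks to be independent. The proof therefore also works if the $K$ copies of $Q_C$ share one seed, provided that step (a) samples one block and repeats it. (Duplicating coordinates to increase the stretch is also suggested in \cite{CLL22}.) The coordinates still have unit variance, although they are no longer uncorrelated. Now $r\le6\omega d_0$ and $d=d_0^{J+1}$, so by increasing $J$ we obtain Theorem~\ref{thm:main} with $d\ge r^c$ for any prescribed constant $c$. By polarization, each coordinate is a linear combination of at most $6\cdot2^{\omega-1}$ $\omega$-th powers of linear forms. These instances meet the conditions on dimension, degree and rank in the two learning theorems of \cite{CLLZ23}, for $\omega=2$ and for odd $\omega$ respectively. So the smoothing hypothesis cannot simply be dropped from either theorem.
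\end{remark}

\section{Two Monomials per Coordinate Defeat Statistical Queries}\label{sec:sq}

We now use the construction with $\Gamma=\{\pm1\}$, and with parities in place of pseudorandom functions.

\subsection{The Statistical Query Model}

In this model \cite{Kea98,FGRVX17}, an algorithm receives no samples from the unknown distribution $\mu$. It adaptively submits measurable functions $\varphi:\R^d\to[-1,1]$ to an oracle $\STAT(\tau)$, which may return any number within $\tau$ of $\E_\mu\varphi$. The algorithm may be randomized, and we place no limit on its running time or on the form of its hypothesis.

\subsection{An Unconditional Lower Bound}

\begin{theorem}\label{thm:sq}
For every integer $\omega\ge2$ and $\eta\in(0,1/2)$, there is $\beta>0$ such that the following holds for infinitely many $d$. For every algorithm that makes at most $2^{d^\beta}$ queries to $\STAT(2^{-d^\beta})$, there are a map $Q\in\calP_{\omega,2}(d)$ and a valid oracle for $Q(\gamma)$ on which the algorithm outputs a law $\nu$ with $W_1(\nu,Q(\gamma))\le d^{1/2-\eta}$ with probability only $o(1)$.
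\end{theorem}

Take $\ell=n$ and $\lambda=2n$, and define $K$ and $d$ as in Section~\ref{sec:reduce}. Both are polynomial in $n$. For $s\in\bits^n$, the program $C_{i,b}=(-1)^{s_ib}$ computes the parity $\chi_s(a)=\langle s,a\rangle\bmod2$. Let $\calD_s=Q_C(\gamma)$ for this program. For $\mathbf s=(s^1,\dots,s^K)\in(\bits^n)^K$, put $\calD_{\mathbf s}=\calD_{s^1}\otimes\cdots\otimes\calD_{s^K}$. By \eqref{eq:d0}, this is the law of a map in $\calP_{\omega,2}(d)$. Finally, let $\calD_*$ be the average of $\calD_{a,b}$ over uniform $a$ and $b$.

We need two lemmas. The first adapts the classical argument for parities \cite{Kea98}.

\begin{lemma}\label{lem:query}
For every $\varphi:\R^d\to[-1,1]$ and for uniform $\mathbf s$,
\[
  \E_{\mathbf s}\Bigl(\E_{\calD_{\mathbf s}}\varphi-\E_{\calD_*^{\otimes K}}\varphi\Bigr)^2\le4K^22^{-n}.
\]
\end{lemma}

\begin{proof}
Let $\calD'_s$ be the average of $\calD_{a,\chi_s(a)}$ over uniform $a$. By Lemma~\ref{lem:simulate}, replacing every $\calD_{s^i}$ by $\calD'_{s^i}$ changes the expectation of $\varphi$ by at most $2Kn4^{-n}\le K2^{-n/2}$.

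For a function $\psi:\R^{d_0}\to[-1,1]$ of one block, set $f(a)=\frac12(\E_{\calD_{a,0}}\psi-\E_{\calD_{a,1}}\psi)\in[-1,1]$. Then
\[
  \E_{\calD'_s}\psi-\E_{\calD_*}\psi=\E_a\bigl[f(a)(-1)^{\langle s,a\rangle}\bigr].
\]
This is a Fourier coefficient of $f$. By Parseval's identity, its mean square over $s$ is at most $2^{-n}$.

Now pass from $\calD_*^{\otimes K}$ to $\bigotimes_i\calD'_{s^i}$ one block at a time. For fixed $s^1,\dots,s^{i-1}$, the $i$-th increment has the form just considered, with $\psi$ obtained by averaging $\varphi$ over the other blocks. Each increment therefore has $L^2$ norm at most $2^{-n/2}$ as a function of $\mathbf s$. The triangle inequality in $L^2$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:packing}
For every law $\nu$ on $\R^d$, we have $\Pr_{\mathbf s}\bigl[W_1(\nu,\calD_{\mathbf s})\le d^{1/2-\eta}\bigr]\le(K2^{-n})^{1/2}$.
\end{lemma}

\begin{proof}
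Let $s\ne s'$, and let $G$ be the set of $y\in\R^{d_0}$ for which $\Dec(y)$ lies on the graph of $\chi_{s'}$. The function $y\mapsto\min(\delta,\operatorname{dist}(y,G))$ is $1$-Lipschitz. By Lemma~\ref{lem:decode}, it vanishes with probability $1-o(1)$ under $\calD_{s'}$. Since $\chi_s$ and $\chi_{s'}$ disagree on half of their inputs, the same lemma shows that it equals $\delta$ with probability at least $1/2-o(1)$ under $\calD_s$. Hence $W_1(\calD_s,\calD_{s'})\ge\delta/4$.

If $\mathbf s$ and $\mathbf s'$ differ in every block, then Fact~\ref{fact:blocks} and \eqref{eq:copies} give
\[
  W_1(\calD_{\mathbf s},\calD_{\mathbf s'})\ge\sqrt K\,\delta/4>2d^{1/2-\eta},
\]
so $\nu$ cannot be within $d^{1/2-\eta}$ of both. Two independent uniform tuples agree in some block with probability at most $K2^{-n}$. This bounds the square of the probability in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
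Choose $\beta$ so that $d^\beta\le n/8$ for all large $n$, and draw $\mathbf s$ uniformly. The oracle answers a query $\varphi$ with the \emph{reference value} $\E_{\calD_*^{\otimes K}}\varphi$ whenever this is a valid answer, and with the true expectation otherwise.

Fix the algorithm's coins and run it with reference values as answers. This yields at most $2^{n/8}$ queries and a hypothesis $\nu$, none of which depend on $\mathbf s$. The tolerance is at least $2^{-n/8}$. By Lemma~\ref{lem:query}, Markov's inequality and a union bound, all these answers are valid for $\calD_{\mathbf s}$ except with probability at most
\[
  2^{n/8}\cdot4K^22^{-n}\cdot2^{n/4}=o(1).
\]
When they are all valid, the real run also outputs $\nu$. By Lemma~\ref{lem:packing}, $\nu$ is accurate with probability $o(1)$. Averaging over the coins and then fixing $\mathbf s$ proves the theorem.
\end{proof}

\begin{remark}
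An algorithm that sees individual samples can learn these particular instances by decoding and Gaussian elimination. This is why Theorem~\ref{thm:main} uses a nonabelian group, and six monomials in place of two.
\end{remark}

\section{Conclusions}\label{sec:conclude}

Under standard assumptions, worst-case learning of polynomial transformations of Gaussians passes from easy to hard between degree one and degree two. Several finer questions remain.

Our bounds reach error $d^{1/2-\eta}$ by taking many copies of a map with an inverse-polynomial decoding radius. They do not rule out a polynomial-time learner with error $\epsilon\sqrt d$ for each constant $\epsilon>0$. We also do not know whether two monomials per coordinate are enough for hardness against all efficient algorithms.

The hard instances rely on exact orthogonal symmetries, which a random perturbation destroys. They therefore say nothing about smoothed quadratic maps with $d$ much smaller than $r^2$, a range that the algorithm of \cite{CLLZ23} does not cover either.

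\appendix

\section{Deferred Proofs}\label{app}

\subsection{Shallow Functions from Local Generators}\label{app:ggm}

\begin{proof}[Proof of Lemma~\ref{lem:ggm}]
Compose the generator of Assumption~\ref{ass:prg} with itself a constant number of times, truncating as needed. This gives a pseudorandom generator from $m$ bits to $m^2$ bits with some constant locality $k$. Split its output into $m$ blocks $G_1(s),\dots,G_m(s)$ of $m$ bits each. Read an input $a\in\bits^n$ as a tuple $(a^1,\dots,a^\kappa)\in[m]^\kappa$. Put $s^{(0)}=s$ and $s^{(i)}=G_{a^i}(s^{(i-1)})$, and let $F_s(a)$ be the first bit of $s^{(\kappa)}$.

The strings $s^{(i)}$ label an $m$-ary tree of depth $\kappa$. Visit its internal nodes in breadth-first order, and at each one replace the labels of the children by independent uniform strings. Each replacement is undetectable by the security of the generator. There are at most $m^\kappa=\poly(m)$ of them, and at the end the truth table is uniform. This proves pseudorandomness.

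For the depth bound, write bit $x$ of $G_\alpha(s)$ as $\pi_{\alpha,x}(s_{f_1(\alpha,x)},\dots,s_{f_k(\alpha,x)})$, where $\pi_{\alpha,x}$ is a $k$-bit predicate. For each word $\tau\in[k]^i$ with $0\le i\le\kappa$, define a position $x_\tau\in[m]$ by
\[
  x_\emptyset=1,\qquad x_{\tau t}=f_t(a^{\kappa-i},x_\tau)\quad(i<\kappa,\ t\in[k]).
\]
Let $b_\tau$ be bit $x_\tau$ of $s^{(\kappa-i)}$. Then $F_s(a)=b_\emptyset$. For $i<\kappa$ we have $b_\tau=\pi_{a^{\kappa-i},x_\tau}(b_{\tau1},\dots,b_{\tau k})$, and for $i=\kappa$ we have $b_\tau=s_{x_\tau}$.

The indicator vector of $x_\tau$ is the first row of a Boolean product of at most $\kappa$ matrices of size $m\times m$. Each matrix entry is a function of a single $a^i$, that is, of $\log m$ input bits, so it has depth $O(\log m)$. Multiplying the matrices along a balanced tree takes depth $O(\log\kappa\cdot\log m)$. Another $O(\log m)$ levels select the truth table of the predicate $\pi_{a^{\kappa-i},x_\tau}$, or the hardwired bit $s_{x_\tau}$. All constants so far are absolute, and all words $\tau$ are handled in parallel. Finally, $F_s(a)$ is a fixed function of the $O_{k,\kappa}(1)$ selected bits. This adds depth $O_{k,\kappa}(1)$, which is at most $\log m$ for large $m$.
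\end{proof}

\subsection{Sampling with Finite Precision}\label{app:precision}

Here we justify step (a) in the proof of Lemma~\ref{lem:reduce}. Write $T=T(d)\ge d\ge n$. For any $B\ge T$, we can in time $\poly(B)$ sample a rational number that is coupled with a standard Gaussian to within $2^{-B}$, except with probability $2^{-B}$. Do this for all seed variables. Except with probability $\poly(T)2^{-B}$, all of them have magnitude at most $B$ and all comparisons between $|u_{j,0}|$ and $|u_{j,1}|$ are decided correctly. In that event we obtain every output coordinate to within $\epsilon=\poly(B)2^{-B}$.

The first $T$ binary places of a coordinate are then correct unless it lies within $\epsilon$ of a multiple of $2^{-T}$. The Carbery--Wright inequality \cite{CW01} states that a polynomial $f$ of degree $\omega$ with $\E_\gamma f^2\ge1$ satisfies $\Pr_\gamma[|f|\le\epsilon]=O(\omega\epsilon^{1/\omega})$. Each coordinate has unit variance, so this applies to the coordinate minus any constant. By Chebyshev's inequality, a coordinate exceeds $2^{2T}$ in magnitude with probability at most $2^{-4T}$. There are $O(2^{3T})$ multiples of $2^{-T}$ in the remaining range, and conditioning on $a(z)=a$ increases probabilities by a factor of at most $2^n$. A union bound over the $dT$ coordinates now shows that the total failure probability is at most $2^{-n}$ when $B$ is a large enough constant multiple of $T$.

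\subsection{Polynomially Many Samples Suffice}\label{app:samples}

\begin{proof}[Proof of Lemma~\ref{lem:samples}]
Put $\xi=\epsilon/(4\sqrt d)$ and $\alpha=\epsilon^2/(128d)$. For a map $Q$, let $\mu_Q$ be the convolution of $Q(\gamma)$ with $\calN(0,\xi^2I)$. We can sample from $\mu_Q$ by adding noise to the data.

Since we may take $r=\omega Sd$, there are $\exp(O(d\log d))$ ways to choose the monomials. Discretize the unit coefficient vector of each coordinate to precision $\alpha\xi/\sqrt d$. This gives a finite set $\mathcal M\subseteq\calP_{\omega,S}(d)$ with $\log|\mathcal M|=O(d\log(d/\epsilon))$, such that every $Q$ has some $Q''\in\mathcal M$ with $\E\norm{Q(z)-Q''(z)}\le\alpha\xi$. By Fact~\ref{fact:shift}, $\tv(\mu_Q,\mu_{Q''})\le\alpha$.

Given $O(\log|\mathcal M|/\alpha^2)$ samples, the minimum distance estimator \cite[Chapter~6]{DL01} selects, with probability at least $2/3$, a candidate whose total variation error is at most three times the best one plus $\alpha$. So it finds $Q'\in\mathcal M$ with $\tv(\mu_Q,\mu_{Q'})\le4\alpha$. Both laws have second moment at most $2d$. A maximal coupling and Cauchy--Schwarz then give
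$W_1(\mu_Q,\mu_{Q'})\le2\sqrt{2d}\cdot\sqrt{4\alpha}=\epsilon/2$.
Removing the noise from the two laws costs at most $2\xi\sqrt d=\epsilon/2$.
\end{proof}

\end{document}
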